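# A Sharp Threshold for Two-Cluster Recovery from Mixed-Type Data with High-Cardinality Nominal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nominal variables such as occupation, postcode or product code may have about as many levels as there are observations. Their co-occurrence tables are then almost empty. We determine when a partition can still be recovered better than by chance. The setting has two clusters of asymptotically equal size, a fixed number of conditionally independent nominal variables with arbitrary level frequencies, and an optional block of $p\gtrsim n$ spherical Gaussian variables with means $\pm\mu$. Each nominal variable has an explicit signal-to-noise ratio $\theta_j$, computed from its frequencies and from the share of the label variance that it explains. In the worst case over the within-cluster distributions, the threshold is
$$\sum_j\frac{\theta_j}{1+\theta_j}+\frac{n\|\mu\|^4}{p}=1 .$$
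Below it by a fixed margin, no estimator beats chance. Above it by a fixed margin, a polynomial-time algorithm does. The law holds with known frequencies and, with a different $\theta_j$, conditionally on the observed counts. For $q\ge2$ nominal variables alone, each with $L$ levels and explained variance $\delta\in(0,1)$, the critical sample size is $L/((q-1)\delta^2)$ under equal frequencies and $L^{1-\delta+o(1)}$ under known Zipf frequencies. By comparison, under equal frequencies the usual co-occurrence dissimilarity degenerates to simple matching whenever $n=o(L^2)$.

**Keywords:** mixed-type clustering; nominal variables; co-occurrence dissimilarity; latent class model; partition recovery; phase transition

**MSC:** 62H30; 62H17; 62C20

## 1. Introduction

Distance-based clustering of mixed-type data requires two decisions: how to compare the levels of a categorical variable, and how to weigh variables of different types [1]. To judge either decision, one needs to know how much each variable can contribute to recovering the partition.

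### 1.1. Mixed-Type Clustering

Arjdal, Alahiane, Elharfaoui and Rachdi [2], building on [3], combine type-specific dissimilarities in a sparse weighted sum. Their theory concerns variable screening, and they leave partition recovery open.

### 1.2. Nominal Variables

Both papers use the co-occurrence dissimilarity of Ahmad and Dey [4]. Two levels are considered close when they induce similar conditional distributions on the other nominal variables. The geometry of each variable is thus learned from the others, without labels. This is most useful when the levels are numerous, which is also when the conditional distributions are hardest to estimate. We ask how many observations any method needs in that situation.

### 1.3. Research Gap and Contributions

For two balanced clusters, a fixed number of conditionally independent nominal variables and a spherical Gaussian block, we make three contributions.

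First, we find the minimax threshold for better-than-chance recovery, including its constant (Theorem 1). The level frequencies are arbitrary. The within-cluster distributions of a nominal variable are constrained only by a lower bound on the explained variance.

Second, the threshold gives an exchange rate between variable types. A nominal variable contributes $\theta_j/(1+\theta_j)$, which is always less than one. The continuous block contributes its whole signal-to-noise ratio.

Third, we attain the threshold in polynomial time without knowing the signal strengths. The algorithm weights matches by truncated inverse frequencies and multiplies the similarity matrices of different variables.

### 1.4. Organization of the Paper

Section 2 discusses earlier work, and Section 3 constructs the similarities. Section 4 gives the model, the results and the algorithm. Section 5 concludes. Proofs are in Appendix A.

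## 2. Related Work

### 2.1. Latent Class Models

Recent recovery results for latent class models let the number of binary or ordinal items grow [5,6]. For two variables with many levels and arbitrary frequencies, Huang, Kakade, Kong and Valiant [7] showed that a sample size linear in the number of levels is necessary and sufficient to learn a low-rank joint distribution. Their bounds hold up to constants.

### 2.2. Block Models

Levels can be viewed as vertices and observations as hyperedges. With two variables, equal frequencies and equally informative levels, this is a bipartite block model. Our condition then becomes the known Kesten–Stigum threshold $\theta_1\theta_2=1$ [8–10]. Unequal degrees, with a common signal at all vertices, are treated in [11].

Stephan and Zhu [12] reach the Kesten–Stigum bound in hypergraph block models with finitely many vertex types. For hypergraphs, that bound need not be the information limit [13]. Our formula for equal counts also appears in the analysis of a crowdsourcing algorithm [14].

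### 2.3. Continuous Variables

For the Gaussian block alone, the threshold is $n\|\mu\|^4/p=1$; see [15]. When Gaussian covariates accompany a graph on the observations, the two signal-to-noise ratios add [16,17].

### 2.4. Positioning and Research Gap

To our knowledge, no exact threshold was available for arbitrary frequencies and worst-case within-cluster distributions, even with two nominal variables.

Several tools are borrowed. The converse uses the second-moment method as in [15], combined here with Bonami's inequality [18]. Alternating products are a form of non-backtracking walk [9], and their expansion follows Male's traffic calculus [19]. Locating the signal in a small subspace before rounding appears in [20], and the use of held-out data in [21]. Truncated inverse-frequency weights are familiar from multinomial testing [22].

## 3. Methodology

Observation $i\le n$ has nominal entries $X_{i1},\dots,X_{iq}$, a continuous part $Y_i\in\mathbb R^p$ and a hidden label $z_i\in\{\pm1\}$. Let $N_{ja}$ count the observations at level $a$ of variable $j$. We omit $j$ when discussing a single variable.

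### 3.1. Handling of the Variable Types

Each level has a *mass* $m_a$ and a number of *partners* $\nu_a$, defined in Table 1. Levels of zero mass are discarded.

**Table 1.** The two settings for nominal variables.

| Setting | Available information | $m_a$ | $\nu_a$ |
|---|---|---|---|
| F | population frequencies $\pi_a$ | $\pi_a$ | $n\pi_a$ |
| C | observed counts only | $N_a/n$ | $N_a-1$ |

Each nominal variable, and each of several groups of continuous variables, forms a *view*. View $j$ is summarized by a symmetric $n\times n$ matrix $A_j$ whose diagonal is set to zero.

### 3.2. Similarity for Nominal Variables

For $t\ge0$, define
$$w_a(t)=\min\{1,t/\nu_a\},\tag{1}$$
with $w_a(t)=1$ if $\nu_a=0$. Rare levels receive the simple-matching weight, and frequent levels receive an inverse-frequency weight. Variable $j$ uses its own parameter $t_j$.

In setting F, put $A_j(i,i')=K(X_{ij},X_{i'j})$ for $i\ne i'$, where
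$$K(a,a')=w_a\mathbf 1\{a=a'\}-w_a\pi_a-w_{a'}\pi_{a'}+\sum_bw_b\pi_b^2 .$$

In setting C, put $\bar A(i,i')=w_{X_{ij}}\mathbf 1\{X_{ij}=X_{i'j},\ i\ne i'\}$. Then $A_j$ is the off-diagonal part of $\Gamma\bar A\Gamma$, where $\Gamma=I-\mathbf 1\mathbf 1^\top/n$.

### 3.3. Similarity for Continuous Variables

Let $\gamma>0$ be small, with $1/\gamma$ an integer. Apply one uniformly random rotation to all the $Y_i$, and form $1/\gamma$ disjoint groups of $p'=\lfloor\gamma p\rfloor$ coordinates. With a common parameter $t_0\ge0$, group $j$ gives
$$A_j(i,i')=\sqrt{\frac{\gamma t_0}{np'}}\;\langle Y_i^{(j)},Y_{i'}^{(j)}\rangle,\qquad i\ne i'.$$

### 3.4. Unified Similarity

Choose a uniformly random set $S$ of $n_S=\lfloor\gamma n\rfloor$ observations, and let $T$ be its complement. With $\ell=\lceil\sqrt{\log n}\,\rceil$, define
$$M_j=\sum A_{j_1}[S,T]\,A_{j_2}[T,T]\cdots A_{j_\ell}[T,T].\tag{2}$$
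The sum runs over sequences of views with $j_1=j$ that are *alternating*, meaning $j_r\ne j_{r+1}$ for all $r$. Thus $M_j$ follows chains of similarities, changing view at every step. We also use the vectors
$$d_j(i)=\sum_{i'\in T}A_j(i,i')^2 .$$

## 4. Partition Recovery and Theoretical Properties

### 4.1. Data-Generating Model

Given $z$, the continuous block and the $q$ nominal columns are independent. The vectors $Y_i\sim\mathcal N(z_i\mu,I_p)$ are independent, and $\mu$ is an unknown vector with
$$n\|\mu\|^4/p=\lambda .$$
Data without a continuous block correspond to $\lambda=0$, since pure noise can be appended. Let $\delta_1,\dots,\delta_q\le1$ be given.

**Model F.** The frequencies $\pi_{ja}$ are given, and the labels are independent uniform signs. Given $z$, the nominal entries are independent, with
$$\mathbb P(X_{ij}=a\mid z)=\pi_{ja}(1+z_if_{ja}),\qquad |f_{ja}|\le1,\qquad\sum_a\pi_{ja}f_{ja}=0 .$$
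Every two-class latent class model with equal proportions has this form. Put $u_{ja}=f_{ja}^2$.

**Model C.** The counts $N_{ja}$ are given. The unknowns are a label vector with $|\sum_iz_i|\le n^{2/3}$ and, for each variable, a cluster-by-level table with the appropriate margins. Each column is uniform among the arrangements that produce its table. Let $u_{ja}$ be the average of $z_iz_{i'}$ over pairs of distinct observations at level $a$, with $u_{ja}=1$ if $N_{ja}=1$. This is the law of a latent class sample conditional on its labels and tables, and it involves no population frequencies.

In both models, the unknowns are otherwise restricted only by
$$\sum_am_{ja}u_{ja}\ge\delta_j,\qquad j=1,\dots,q.\tag{3}$$
In Model F, the left side equals $\operatorname{Var}(\mathbb E[z_i\mid X_{ij}])$, the share of the label variance explained by variable $j$.

An estimate $\hat z\in\{\pm1\}^n$ is assessed by its overlap $\operatorname{ov}(\hat z,z)=|\langle\hat z,z\rangle|/n$. Random guessing has overlap tending to zero.

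### 4.2. Population-Level Analysis

The signal-to-noise ratio of nominal variable $j$ is
$$\theta_j(\delta)=\min\Big\{\sum_am_{ja}\nu_{ja}x_a^2:\ 0\le x_a\le1,\ \sum_am_{ja}x_a\ge\delta\Big\}.\tag{4}$$
For one variable and any numbers $u_a\in[-1,1]$, write
$$F(t)=\sum_am_aw_a(t),\quad s(t)=\sum_am_a\nu_aw_a(t)u_a,\quad v(t)=\sum_am_a\nu_aw_a(t)^2 .$$

**Lemma 1** (Least favorable signal). *The function $s$ is 1-Lipschitz, and*
$$s(t)-v(t)\ge t\Big(\sum_am_au_a-F(t)\Big).\tag{5}$$
*If $t^*$ is the least $t\ge0$ with $F(t)\ge\delta$, then $w(t^*)$ solves (4), so that $\theta(\delta)=v(t^*)$.*

The weights (1) therefore also describe the hardest way to spread a given signal over the levels.

### 4.3. The Recovery Threshold

Define
$$\Psi(x)=\lambda+\sum_{j=1}^q\frac{\theta_j(\delta_j+x)}{1+\theta_j(\delta_j+x)} .$$

**Theorem 1** (Sharp threshold). *Fix $q\ge1$ and $\varepsilon\in(0,1)$. Consider Model F or Model C with $p\ge\varepsilon n$ and $\lambda\le1/\varepsilon$. The numbers of levels, the frequencies or counts, and $\delta_j,\lambda,p$ may depend on $n$. Infima are over the laws of the model, and $n\to\infty$.*

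*(a) If $\Psi(-\varepsilon)\ge1+\varepsilon$, there is $c=c(q,\varepsilon)>0$ such that Algorithm 1 satisfies*
$$\inf\ \mathbb P\big(\operatorname{ov}(\hat z,z)\ge c\big)\to1 .$$

*(b) If $\max_j\delta_j\le1-\varepsilon$ and $\Psi(\varepsilon)\le1-\varepsilon$, then*
$$\sup_{\hat z}\ \inf\ \mathbb E\operatorname{ov}(\hat z,z)\to0,$$
*where the supremum is over all estimators.*

**Remark 1** (Scope of Theorem 1). Part (b) covers every dissimilarity, learned scoring and variable-selection rule, at any computational cost. It is a worst-case statement, and particular distributions can be easier.

Below, "possible" and "impossible" refer to the conclusions of (a) and (b).

**Corollary 1** (Equal and Zipf frequencies). *In Model F, let every nominal variable have $L$ levels and the same fixed $\delta\in(0,1)$.*

*(i) Let $\pi_{ja}=1/L$, $n/L\to r\in(0,\infty)$ and $p\gtrsim n$. Fix $\lambda\in[0,1)$ with $q-1+\lambda>0$. Recovery is possible if $r>r^*$ and impossible if $r<r^*$, where*
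$$r^*=\frac{1-\lambda}{(q-1+\lambda)\,\delta^2}.$$
*In Model C with all counts equal to a fixed $N$, the same holds with $N-1$ in place of $r$.*

*(ii) Let $\pi_{ja}\propto1/a$, $q\ge2$, $\lambda=0$ and $n=L^{\zeta+o(1)}$ with $\zeta>0$. Recovery is possible if $\zeta>1-\delta$ and impossible if $\zeta<1-\delta$.*

**Corollary 2** (Unknown frequencies). *Suppose the data follow Model F with unknown $\pi$, with $q,p,\lambda$ as in Theorem 1. Run the algorithm in setting C, and compute $\Psi$ from the observed counts. Then, uniformly in $\pi$, $f$ and $\mu$,*
$$\mathbb P\big(\Psi(-2\varepsilon)\ge1+\varepsilon\ \text{ and }\ \operatorname{ov}(\hat z,z)<c\big)\to0 .$$

**Corollary 3** (Irrelevant variables). *Suppose the $q$ variables are hidden among $n^{O(1)}$ conditionally independent nominal variables of the same model, with (3) not imposed on the others. If $q$ is known, the conclusion of Theorem 1(a) is still attained in polynomial time.*

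For comparison, let $\hat D_j(i,i')$ be the co-occurrence dissimilarity of [2, Equations (18)–(20)]. It is the total variation distance between the empirical laws of variable $j'$ at levels $X_{ij}$ and $X_{i'j}$ of variable $j$, averaged over $j'\ne j$.

**Proposition 1** (Degeneracy of the co-occurrence dissimilarity). *In Model F with $q\ge2$ and $\pi_{ja}=1/L$, for $i\ne i'$,*
$$\mathbb E\big[1-\hat D_j(i,i')\big]\le 3/L+2n/L^2 .$$

If $f_{ja}=\pm\sqrt\delta$, the population dissimilarity takes only the values $0$ and $\delta$. Its empirical version nevertheless tends to $1$ whenever $n=o(L^2)$, although recovery begins at $n\asymp L$.

### 4.4. Algorithm and Computational Complexity

The constants $\gamma$ and $c_1$ below depend only on $q$ and $\varepsilon$.

**Algorithm 1.** Alternating co-occurrence clustering.

1. Draw the rotation and the split $(S,T)$. Let $\mathcal T=\{0,\gamma,2\gamma,\dots,1/\gamma\}$ and $D=\lceil n/\log^3n\rceil$.
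2. For every $(t_0,\dots,t_q)\in\mathcal T^{q+1}$ and every view $j$, collect the following vectors in $\mathbb R^S$:
   - the left singular vectors of $M_j$ whose singular value exceeds the $(D+1)$-th largest;
   - the restriction $d_j|_S$;
   - the vectors $A_j[S,T]\,d_{j'}|_T$ for $j'\ne j$.
3. Center all vectors collected for view $j$, and let $P_j$ be the orthogonal projection onto their span. Let $\Delta_j$ be diagonal, with entries $\mathbf 1\{P_j(i,i)\le\log^{-2}n\}$.
4. Among the matrices $Q_{jj'}=P_j\Delta_j\Delta_{j'}P_{j'}$ with $j\ne j'$, choose one of largest operator norm. Let $y$ be its leading unit left singular vector.
5. Put $\xi_i=c_1\sqrt{n_S}\,y_i/2$. Draw independent signs $\hat z_i$, with mean $\xi_i$ if $i\in S$ and $|\xi_i|\le1$, and mean zero otherwise.

The sums (2) can be built one factor at a time, keeping track of the first view. Once the $A_j$ are formed, the cost is $O(\ell)$ matrix products and $O(1)$ singular value decompositions of order at most $n$.

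### 4.5. Illustrative Example

Take three variables with 2000, 5000 and 10,000 equiprobable levels, each explaining 30% of the label variance. Then $\theta_j=0.09\,n/L_j$. With $\lambda=0$, the equation $\Psi(0)=1$ gives $n\approx24{,}100$, while the smallest two-way table has ten million cells. A continuous block with $\lambda=1/2$ is insufficient by itself, but it lowers this value to about 8900.

## 5. Conclusions

### 5.1. Summary of the Contribution

In the two models studied, a single sum over variables locates the onset of partition recovery. Recovery starts long before co-occurrence tables can be estimated row by row, and the statistical and polynomial-time thresholds coincide.

### 5.2. Limitations

The results require two balanced clusters, conditional independence, a fixed $q$ and a centered spherical Gaussian block. Ordinal variables are covered only by treating them as nominal. The guaranteed overlap is a small constant, and we report no numerical experiments.

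With unknown frequencies, the threshold is exact conditionally on the counts; Corollary 2 is only a sufficient condition. The theorem is silent when $\Psi$ tends to one, as happens if one $\theta_j$ diverges and all other contributions vanish.

### 5.3. Future Work

Natural next questions are the optimal overlap above the threshold and the effect of unequal or additional clusters.

## Appendix A. Proof of Theorem 1

Constants $c,C>0$ depend only on $q$ and $\varepsilon$. All error terms are uniform over the model.

### Appendix A.1. Impossibility Below the Threshold

Write $\theta_j=\theta_j(\delta_j+\varepsilon)$. The assumption of part (b) gives $\theta_j\le1/\varepsilon$. In this subsection, $w_{ja}$ denotes $1-\varepsilon/2$ times the corresponding minimizer in (4). Hence
$$w_{ja}\le1-\varepsilon/2,\qquad\sum_am_{ja}w_{ja}\ge\delta_j+\varepsilon/2,\qquad\sum_am_{ja}\nu_{ja}w_{ja}^2\le\theta_j .\tag{A1}$$

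Let $\sigma_{ja}$ be independent uniform signs, and give $\mu$ independent uniform coordinates in $\{\pm\|\mu\|/\sqrt p\}$. Define
$$\mathcal L_j(z)=\mathbb E_\sigma\prod_i\big(1+z_i\sigma_{jX_{ij}}\sqrt{w_{jX_{ij}}}\big),\qquad
\mathcal L_0(z)=\mathbb E_\mu\prod_ie^{z_i\langle\mu,Y_i\rangle-\|\mu\|^2/2}.$$

Under the reference law $\mathbb P_0$, the $Y_i$ are independent standard Gaussian vectors, and the nominal columns are independent of them and of each other. A column is i.i.d. from $\pi_j$ in Model F, and uniformly arranged with the given counts in Model C.

Call the pair of labels and data *typical* if $|\sum_iz_i|\le n^{2/3}$ and, for all $j$,
$$\hat\theta_j:=\frac1n\sum_aN_{ja}(N_{ja}-1)w_{ja}^2\le\theta_j+n^{-1/5}.$$

**Lemma A1** (A prior). *Each model carries a prior under which the pair is typical with probability $1-o(1)$, and whose joint density $g(z)$ for labels and data, relative to counting measure times $\mathbb P_0$, satisfies*
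$$g(z)\le2^{-n}e^{o(n)}\prod_{j=0}^q\mathcal L_j(z).$$

**Proof.** We use the above law of $\mu$ and treat the columns independently.

*Model F.* The sum $\bar f=\sum_a\pi_a\sigma_a\sqrt{w_a}$ has variance $\sum_a\pi_a^2w_a\le\sqrt{\theta/n}$, by Cauchy–Schwarz. Condition the signs on $|\bar f|\le n^{-1/5}$, an event of probability $1-o(1)$, and set $f_a=\sigma_a\sqrt{w_a}-\bar f$. By (A1), this parameter is admissible for large $n$. Subtracting $\bar f$ multiplies each likelihood factor by $1+O(n^{-1/5})$, which proves the density bound.

Each column is marginally i.i.d. from $\pi$. The U-statistic $\hat\theta$ therefore has mean at most $\theta$. Since $\pi_aw_a\le\sqrt{\theta/n}$, its variance is at most
$$C\sum_a\big(\pi_a^2w_a^4+n\pi_a^3w_a^4\big)=O(n^{-1/2}).$$
Chebyshev's inequality gives typicality.

*Model C.* Take $z$ uniform subject to $\sum_iz_i=n\bmod2$. Typicality is then automatic. Give level $a$ a set of $N_a$ slots. Let $\mathbb Q$ be the law of slot labels $y\in\{\pm1\}^n$ that, given $\sigma$, are independent with mean $\sigma_a\sqrt{w_a}$ at level $a$. Draw the table from $\mathbb Q$ conditioned on the event $E$ that $\sum y=n\bmod2$ and (3) holds.

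We claim that $\mathbb Q(E)\ge e^{-o(n)}$. By Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}\Big(\sum y\Big)^2=n+\sum_aN_a(N_a-1)w_a=O(n^{3/2}).$$
Given $\sigma$, the statistic $\sum_am_au_a$ has mean at least $\delta+\varepsilon/2$, and one label changes it by at most $4/n$. So with probability at least $1/2$, we have $|\sum y|\le n^{4/5}$ and $\sum_am_au_a\ge\delta+\varepsilon/4$.

Flipping at most $n^{4/5}$ labels maps each such $y$ into $E$. By (A1), each flip changes its probability by a bounded factor. The map is at most $e^{o(n)}$-to-one, and the claim follows.

Let $n_+$ be the number of positive labels. Counting arrangements shows that a column has density
$$\binom n{n_+}\frac{\mathbb Q(y)\mathbf 1_E}{\mathbb Q(E)}$$
relative to $\mathbb P_0$, where $y$ lists the labels level by level. Since $2^n\mathbb Q(y)=\mathcal L_j(z)$ and $2^n/(n+1)\le\binom n{n_+}\le2^n$, the density bound follows. □

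Let $I(\rho)=\sup_h\{h\rho-\log\cosh h\}$. For $|\rho|\le1$, we have $\rho^2/2\le I(\rho)\le\log2$.

**Lemma A2** (Contribution of one nominal variable). *Suppose $|\sum_iz_i|$ and $|\sum_iz_i'|$ are at most $n^{2/3}$, and put $\rho=\langle z,z'\rangle/n$. For $j\ge1$,*
$$\mathbb E_0\big[\mathcal L_j(z)\mathcal L_j(z')\mid\text{counts}\big]\le\exp\Big\{\frac{\hat\theta_j}{1+\hat\theta_j}\,nI(\rho)+o(n)\Big\}.$$

**Proof.** Given the counts, the pairs $(z_i,z_i')$ are placed in the slots in uniformly random order. Let $\omega$ be their empirical law, and let $\omega_h(y,y')=e^{hyy'}/(4\cosh h)$.

A type class on four symbols has at least $(n+1)^{-4}e^{n\operatorname{Ent}(\omega)}$ elements, where $\operatorname{Ent}$ is the Shannon entropy. The uniform law on it is therefore bounded by $(n+1)^4e^{n\mathrm{KL}(\omega\|\omega_h)}\omega_h^{\otimes n}$. The margins of $\omega$ are asymptotically uniform, so, uniformly in $h$,
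$$\mathrm{KL}(\omega\|\omega_h)=I(\rho)-h\rho+\log\cosh h+o(1).\tag{A2}$$

Under $\omega_h^{\otimes n}$, the nonnegative product $\mathcal L_j(z)\mathcal L_j(z')$ has expectation
$$\prod_a\mathbb E_\sigma(1+\sigma w_a\tanh h)^{N_a},\tag{A3}$$
where $\sigma$ is a uniform sign.

Bonami's inequality [18] states that $\|1+wx\sigma\|_N\le\|1+x\sigma\|_\beta$ for real $x$, provided $1\le\beta\le N$, $0\le w\le1$ and $w^2(N-1)\le\beta-1$. Apply it with $\beta_a=1+(N_a-1)w_a^2$. The function
$$\beta\mapsto\log\|1+\sigma\tanh h\|_\beta=\int_0^{|h|}\tanh(\beta x)\,dx-\log\cosh h$$
is concave, and $\sum_a(N_a/n)\beta_a=1+\hat\theta_j=:\beta$. By Jensen's inequality, the logarithm of (A3) is at most
$$n\{\beta^{-1}\log\cosh(\beta h)-\log\cosh h\}.$$
Add $n$ times (A2) and take the infimum over $h$. The result is $n(1-1/\beta)I(\rho)+o(n)$. □

**Proof of Theorem 1(b).** For independent prior draws $\mu,\mu'$,
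$$\mathbb E_0\big[\mathcal L_0(z)\mathcal L_0(z')\big]=\mathbb Ee^{n\rho\langle\mu,\mu'\rangle}\le e^{n\lambda\rho^2/2}\le e^{n\lambda I(\rho)}.$$

Let $z$ be the true labels, let $z'$ be a posterior draw, and put $\bar g=\sum_zg(z)$. The joint density of $z$, $z'$ and the data is $g(z)g(z')/\bar g$, and $\mathbb P(\bar g\le1/n)\le1/n$. Both label vectors form typical pairs with the data with probability $1-o(1)$.

At most $4^ne^{-nI(\rho)}$ pairs $(z,z')$ have a given $\rho$, and $\rho$ takes at most $n+1$ values. For fixed $\eta>0$, Lemmas A1 and A2 therefore give
$$\mathbb P(|\rho|>\eta)\le o(1)+e^{o(n)}\max_{|\rho|>\eta}e^{-n(1-\Psi(\varepsilon))I(\rho)}\to0 .$$
Finally, every estimator satisfies
$$\mathbb E\operatorname{ov}(\hat z,z)^2\le\frac1n\mathbb E\big\|\mathbb E[zz^\top\mid\text{data}]\big\|_F\le(\mathbb E\rho^2)^{1/2}\to0 .$$
An infimum over the model is at most the prior average. □

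### Appendix A.2. Moments of the Similarities

We turn to part (a). Condition on $z$, $S$ and the rotation. With probability $1-o(1)$, the label sums over $S$ and over $T$ are $O(n^{2/3})$, and each continuous group has $\|\mu^{(j)}\|^2=(\gamma+o(1))\|\mu\|^2$. We work on this event. The views are then independent, and each is exchangeable within clusters.

Let $H$ be a loopless multigraph on the observations, with $k\le4\ell$ edges and no isolated vertices. Let $r(H)$ be its number of vertices minus its number of components. Write $A_j[H]$ for the product of the entries of $A_j$ along its edges.

**Lemma A3** (Moments of one view). *For every grid point, every view and every such $H$, with components $H_1,H_2,\dots$,*
$$|\mathbb EA_j[H]|\le(Ck)^{Ck}n^{-r(H)},\qquad
\Big|\mathbb EA_j[H]-\prod_b\mathbb EA_j[H_b]\Big|\le(Ck)^{Ck}n^{-r(H)-1}.\tag{A4}$$
*There are bounded numbers $s_j,v_j,e_j,e_j'$ such that, for $i\ne i'$,*
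$$n\mathbb EA_j(i,i')=s_jz_iz_{i'}+O(n^{-1/3}),\qquad
n\mathbb EA_j(i,i')^2=v_j+e_j(z_i+z_{i'})+e_j'z_iz_{i'}.\tag{A5}$$
*For a nominal view, $s_j=s(t_j)$ and $v_j=v(t_j)+o(1)$. For a continuous view, $s_j=\gamma\sqrt{t_0\lambda}+o(1)$, $v_j=\gamma t_0+o(1)$ and $e_j=0$.*

**Proof.** The form of the second moment follows from exchangeability, and its boundedness from (A4).

*Setting F.* Since $w_a\pi_a\le t_j/n$, we have $|K|\le C$ and $\sup_a\mathbb E|K(a,X_{ij})|\le C/n$. Bound the edges outside a spanning forest by $C$, and integrate the forest leaf by leaf. This gives the first inequality in (A4). Different components are independent, which gives the second.

The kernel $K$ is centered under $\pi$, so $\mathbb EA_j(i,i')=z_iz_{i'}\sum_aw_a\pi_a^2f_a^2$. Its second moment under $\pi\otimes\pi$ is $\sum_aw_a^2\pi_a^2+O(n^{-2})$. These give $s_j$ and $v_j$.

*Setting C.* Here $A_j$ is a fixed matrix conjugated by a uniform within-cluster permutation. Its absolute row sums are bounded, because $w_a(N_a-1)\le t_j$. Thus $\mathbb EA_j[H]$ is an average over injective, cluster-preserving placements of $H$.

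If $H$ has $b$ components, the sum of absolute values over all placements is at most $C^kn^b$, again by a spanning forest. Placements in which two components meet contribute at most $4k^2C^kn^{b-1}$. The number of injective placements equals the product of those of the components, up to a factor $1+O(k^2/n)$. These facts give (A4).

The matrix $\Gamma\bar A\Gamma$ has zero row sums and differs from $\bar A$ entrywise by $O(1/n)$. Also,
$$z^\top\Gamma\bar A\Gamma z=ns(t_j)+O(n^{2/3}),\qquad\|A_j\|_F^2=nv(t_j)+O(1).$$
Averaging over the four cluster blocks gives (A5).

*Continuous views.* By rotational invariance, we may assume that $\mu^{(j)}$ has equal coordinates. Their square is $O((np')^{-1/2})$. Expand the inner products, and partition the edges of $H$ according to the coordinate that they use. There are at most $k^k$ partitions, and Gaussian moments cost at most $(Ck)^{Ck}$.

Consider a part with $k'$ edges. If all its degrees are even, then $k'\ge2$ and it contributes at most
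$$p'(np')^{-k'/2}\le C^{k'}n^{1-k'}.$$
Otherwise it has at least two vertices of odd degree, each supplying a coordinate of $\mu^{(j)}$ as a factor. It then contributes at most
$$Cp'(np')^{-(k'+1)/2}\le C^{k'}n^{-k'}.$$
Both inequalities use $p'\ge cn$.

The even parts are edge-disjoint, hence linearly independent in the cycle space of $H$, which has dimension $k-r(H)$. This proves the first bound in (A4). Different components are again independent. Finally, $\langle Y_i^{(j)},Y_{i'}^{(j)}\rangle$ has mean $z_iz_{i'}\|\mu^{(j)}\|^2$ and second moment $p'+2\|\mu^{(j)}\|^2+\|\mu^{(j)}\|^4$, which gives (A5). □

Now let $G$ be a connected multigraph with at most $2\ell$ edges. Assign a view to each edge and a range, $S$ or $T$, to each vertex, and mark some vertices. For a map $\iota$ sending vertices into their ranges, let $Z(\iota)$ be the product of the matrix entries along the edges and the labels at the marked vertices. Maps that create a loop contribute zero and are discarded.

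Split the image of $\iota$ by view into graphs $H_j$. Its *incidence graph* joins each observation in the image to every component of an $H_j$ that contains it. Call $\iota$ a *tree map* if this graph is a tree. Let $\bar Z(\iota)$ be obtained from $Z(\iota)$ by replacing the product over each such component by its expectation.

**Lemma A4** (Only trees contribute). *In $L^2$,*
$$\frac1n\sum_\iota Z(\iota)=\frac1n\sum_{\text{tree maps}}\bar Z(\iota)+O(n^{-1/2+o(1)}).$$
*If $G$ has at most six edges, the main term is $O(1)$.*

**Proof.** There are $n^{o(1)}$ patterns of coincidences among the vertices, and $(C\ell)^{C\ell}=n^{o(1)}$. By (A4), a pattern with $V$ distinct observations contributes at most $n^{V-\sum_jr(H_j)+o(1)}$ to the expected sum.

The exponent $V-\sum_jr(H_j)$ is the number of nodes minus the number of edges of the connected incidence graph. It equals one for a tree and is at most zero otherwise. With the second bound in (A4), this identifies the mean up to $n^{-1+o(1)}$.

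For the variance, consider pairs of maps. If their images meet, the union is connected. These pairs contribute at most $n^{1+o(1)}$, both to the second moment of the sum and to its squared mean. If the images are disjoint, the second bound in (A4) shows that the covariances total at most $n^{1+o(1)}$. Dividing by $n^2$ proves the first claim. With at most six edges, all factors $n^{o(1)}$ are constants. □

### Appendix A.3. Alternating Products

We first select a good grid point. For nominal variable $j$, let $t_j^*$ be given by Lemma 1 at level $\delta_j-\varepsilon$. Round $\min\{t_j^*,1/\gamma\}$ down to $t_j\in\mathcal T$. By (3) and Lemma 1,
$$s_j\ge\min\{\theta_j(\delta_j-\varepsilon),\varepsilon/\gamma\}-\gamma,\qquad s_j\ge v(t_j)+\varepsilon t_j .\tag{A6}$$
If $t_j=0$, then $A_j=0$.

Round $\max\{\lambda-\gamma,0\}$ down to $t_0\in\mathcal T$. For large $n$, every continuous view then has $s_j\ge\max\{v_j,\gamma t_0\}$.

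Put $\kappa=|T|/n$ and $\alpha_j=\kappa s_j\in[0,C]$. In the sum $\sum_j\alpha_j/(1+\alpha_j)$, the continuous views together contribute at least $(1-\gamma)t_0/(1+\gamma t_0)$. This tends to $\lambda$ as $\gamma\to0$, uniformly in $\lambda\le1/\varepsilon$. By (A6), we can therefore fix $\gamma=\gamma(q,\varepsilon)$ so that
$$\sum_{\text{views }j}\frac{\alpha_j}{1+\alpha_j}\ge1+\frac\varepsilon2 .$$

Define $\Lambda$ by $\sum_jx_j=1$, where $x_j=\alpha_j/(\Lambda+\alpha_j)$. Then $1+\varepsilon/2\le\Lambda\le C$. Each $x_j$ is at most $1-c$, so at least two views have $x_j\ge c$. Call these views *active*.

Let $W_r(j)$ be the sum of $\alpha_{j_1}\cdots\alpha_{j_r}$ over alternating sequences starting at $j$. We have $W_1(j)=(\Lambda+\alpha_j)x_j$ and $\alpha_j\sum_{j'\ne j}x_{j'}=\Lambda x_j$. Induction gives
$$\Lambda^rx_j\le W_r(j)\le C\Lambda^rx_j .\tag{A7}$$

**Lemma A5** (Two informative subspaces). *With probability $1-o(1)$, at least two views satisfy $\|P_jz_S\|\ge c\sqrt n$.*

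**Proof.** It suffices to find, for two views, a unit vector in the span of the collected vectors whose inner product with $z_S$ is at least $c\sqrt n$. Centering does not increase its norm, and changes this inner product by $o(\sqrt n)$.

*Case 1: $v_j+|e_j|\le s_j$ for all views.* By (A5),
$$\sum_{i'\in T}\mathbb EA_j(i,i')^2\le\alpha_j+O(n^{-1/3})\quad\text{for all }i,j.\tag{A8}$$
We show that, with probability $1-o(1)$, every active view satisfies
$$z_S^\top M_jz_T\ge cn\Lambda^\ell,\qquad\|M_j\|_F^2\le Cn\Lambda^\ell,\qquad\|M_jz_T\|^2\le Cn\Lambda^{2\ell}.\tag{A9}$$

Each quantity is a sum of $n^{o(1)}$ expressions covered by Lemma A4. The errors from that lemma, (A5) and (A8) total $o_{\mathbb P}(n)$, so only the tree maps need to be counted. An alternating walk without loops traces a non-backtracking walk in the incidence graph. In a tree, this is the unique path between its endpoints.

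For the first quantity, the tree maps are therefore exactly the injective ones, and every component is a single edge. The labels cancel in pairs. The contribution is $n_SW_\ell(j)+o(n)$, and (A7) applies.

The second quantity involves two walks with the same endpoints. In a tree they coincide, so every component is a doubled edge. Summing successively from the last vertex and using (A8) gives at most $n_SW_\ell(j)+o(n)$.

The third quantity involves two walks with the same start. In a tree, they share their first $r$ edges, for some $0\le r\le\ell$, and share no later observation. If $r<\ell$, their next edges form either two components or one path of length two. In both cases (A4) bounds the corresponding factor by $C/n^2$. All later edges are separate components. By (A5), (A7) and (A8), the total is at most
$$Cn\sum_{r=0}^\ell\Lambda^r\Lambda^{2(\ell-r)}\le C'n\Lambda^{2\ell}.$$
This proves (A9).

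Let $P$ project onto the singular vectors of $M_j$ collected in Step 2. Then
$$\|(I-P)M_j\|\le\|M_j\|_F/\sqrt D\le C\Lambda^{\ell/2}\log^{3/2}n=o(\Lambda^\ell).$$
Consequently,
$$cn\Lambda^\ell\le\|Pz_S\|\,\|M_jz_T\|+o(n\Lambda^\ell),$$
and (A9) gives $\|Pz_S\|\ge c'\sqrt n$ for every active view.

*Case 2: $v_{j'}+|e_{j'}|>s_{j'}$ for some view $j'$.* This view is nominal and has $t_{j'}\ge\gamma$. By (A6), $|e_{j'}|\ge\varepsilon\gamma-o(1)$. Choose an active view $j\ne j'$, so that $s_j\ge c$. Lemma A4 and (A5) give
$$z_S^\top d_{j'}|_S=n_S\kappa e_{j'}+o_{\mathbb P}(n),\qquad
z_S^\top A_j[S,T]\,d_{j'}|_T=n_S\kappa^2s_je_{j'}+o_{\mathbb P}(n).$$
The squared norms of these two vectors are graph sums with four and six edges. They are therefore at most $Cn$ with probability $1-o(1)$. Step 2 collects the first vector for view $j'$ and the second for view $j$. □

### Appendix A.4. From Two Subspaces to a Partition

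The subspaces may contain many spurious directions. The next lemma shows that, after trimming, the label direction is the only one that two views share.

**Lemma A6** (Matching two views). *For $j\ne j'$ and large $n$, with probability at least $1-e^{-c\log^{3/2}n}$,*
$$\big\|Q_{jj'}-n_S^{-1}(P_jz_S)(P_{j'}z_S)^\top\big\|=o(1).$$

**Proof.** Permute the rows of view $j'$ that lie in $S$, within clusters, by a permutation matrix $\Pi$. This preserves the law of the data and fixes $P_j$ and $z_S$. It conjugates $P_{j'}$ and $\Delta_{j'}$ by $\Pi$. We may therefore fix the data, take $\Pi$ uniform, and prove the bound with $R_\Pi=P_j\Delta_j\Pi\Delta_{j'}P_{j'}$ in place of $Q_{jj'}$.

Each $P_j$ has trace $O(n/\log^3n)$, so $\Delta_j$ deletes $O(n/\log n)$ coordinates. Since $P_j\mathbf 1=0$,
$$\|P_j\Delta_j\mathbf 1\|+\|P_j\Delta_jz_S-P_jz_S\|=o(\sqrt n).$$
The matrix $\mathbb E\Pi$ projects onto the span of $\mathbf 1$ and $z_S$. It equals $(\mathbf 1\mathbf 1^\top+z_Sz_S^\top)/n_S+o(1)$ in operator norm. Hence $\mathbb ER_\Pi$ is within $o(1)$ of the stated rank-one matrix.

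For the fluctuation we use [23, Corollary 10.3]. Let $B_{ii'}$, $1\le i,i'\le N$, be Hermitian $d\times d$ matrices with sum zero and norms at most $R$. For a uniform permutation $\varpi$,
$$\mathbb P\Big(\Big\|\sum_iB_{i\varpi(i)}\Big\|\ge x\Big)\le2d\exp\Big(-\frac{c_0x^2}{\varsigma^2+Rx}\Big),\qquad\varsigma^2=\frac1N\Big\|\sum_{i,i'}B_{ii'}^2\Big\|,$$
where $c_0>0$ is an absolute constant.

Let $\phi_i$ and $\psi_i$ be the columns of $P_j\Delta_j$ and $P_{j'}\Delta_{j'}$. Within each cluster, apply this inequality to the centered Hermitian dilations of $\phi_i\psi_{i'}^\top$. Trimming gives $R\le2\log^{-2}n$.

Moreover, $\sum_i\phi_i\phi_i^\top\preceq I$ and $\sum_i\|\phi_i\|^2=O(n/\log^3n)$, and likewise for $\psi$. Centering decreases the sum of squares in the semidefinite order, so $\varsigma^2=O(\log^{-3}n)$. Taking $x=\log^{-1/2}n$ completes the proof. □

**Proof of Theorem 1(a).** By Lemmas A5 and A6, with probability $1-o(1)$ the matrix selected in Step 4 has norm at least $c$ and is within $o(1)$ of its rank-one approximation. Thus $\|P_jz_S\|\ge c'\sqrt{n_S}$ for its first index $j$, and
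$$y=\pm P_jz_S/\|P_jz_S\|+o(1).$$
It follows that $|\langle y,z_S\rangle|\ge c_1\sqrt{n_S}$ for some $c_1=c_1(q,\varepsilon)>0$. This is the constant used in Step 5.

At most $c_1^2n_S/4$ coordinates have $|\xi_i|>1$. By Cauchy–Schwarz, they contribute at most $c_1\sqrt{n_S}/2$ to $|\langle y,z_S\rangle|$. Given $y$, the mean of $\langle\hat z,z\rangle$ therefore has absolute value at least $c_1^2n_S/4$. Its variance is at most $n$, and Chebyshev's inequality finishes the proof. □

### Appendix A.5. Remaining Proofs

**Proof of Lemma 1.** We have $\nu_aw_a(t)=\min\{\nu_a,t\}$, which gives the Lipschitz property. If $\nu_a<t$, then $w_a(t)=1\ge u_a$. Hence, for every level,
$$(\min\{\nu_a,t\}-t)(u_a-w_a(t))\ge0 .$$
Summing with weights $m_a$ gives (5).

The vector $w(t^*)$ is feasible in (4), and its cost is zero if $t^*=0$. If $t^*>0$, then $F(t^*)=\delta$. Applying (5) to any feasible $x$ gives $\sum_am_a\nu_aw_a(t^*)x_a\ge v(t^*)$. Cauchy–Schwarz then yields $\sum_am_a\nu_ax_a^2\ge v(t^*)$. □

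**Proof of Corollary 1.** In (i), $\nu_a$ is a constant $\nu$, so $\theta(\delta)=\nu\delta^2$ by convexity. Solve $\Psi(0)=1$ for $\nu$, and apply Theorem 1 with small $\varepsilon$.

In (ii), let $h_L=\sum_{a\le L}1/a$ and $a_*=n/(th_L)$. For $1\le a_*\le L$,
$$h_LF(t)=\log(L/a_*)+O(1),\qquad v(t)=n\sum_a\min\{\pi_a,t/n\}^2\asymp\frac n{a_*h_L^2}.$$
Thus $\theta(x)=nL^{-(1-x)+o(1)}$ for fixed $x\in(0,1)$. For small $\varepsilon$, we obtain $\Psi(-\varepsilon)\to q\ge2$ if $\zeta>1-\delta$, and $\Psi(\varepsilon)\to0$ if $\zeta<1-\delta$. □

**Proof of Corollary 2.** Given column $j$, the labels are independent with means $f_{jX_{ij}}$. The Model C statistic on the left of (3) then has conditional mean at least $n^{-1}\sum_if_{jX_{ij}}^2$. One label changes it by at most $4/n$. It is therefore at least $\delta_j-\varepsilon$ with probability $1-o(1)$.

Also, $|\sum_iz_i|\le n^{2/3}$ with probability $1-o(1)$. Condition on the labels and tables, and apply Theorem 1(a) in Model C with $\delta_j-\varepsilon$ in place of $\delta_j$. □

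**Proof of Corollary 3.** Run Steps 2 and 3 for every set of $q$ nominal variables, with a common split and rotation. In Step 4, maximize over all sets and pairs. By a union bound, Lemma A6 holds for these polynomially many matrices simultaneously. Lemma A5 applies to the correct set, and the proof of Theorem 1(a) is then unchanged. □

**Proof of Proposition 1.** The levels $a=X_{ij}$ and $a'=X_{i'j}$ coincide with probability $1/L$. Suppose they differ, and fix $j'\ne j$. One minus the empirical total variation distance is at most the fraction of rows at level $a$ whose value in column $j'$ also occurs in a row at level $a'$.

Given column $j$, the entries of column $j'$ are independent, with point probabilities at most $2/L$. This fraction therefore has conditional mean at most $2N_{ja'}/L$. Since $\mathbb EN_{jX_{i'j}}\le1+n/L$, the bound follows. □
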